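\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of Theorem~\ref{#1}}.\nopagebreak}

\begin{document}

\title{Majority Power of Neutral and Consistent Ranking Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A ranking rule satisfies the mutual majority criterion if, whenever more than half of the voters put the same set of candidates on top, so does the collective ranking. The criterion does not mention pairwise contests and is silent in many elections. We show that among anonymous, neutral and consistent rules it nevertheless determines the outcome of every election, once a tie clause for groups of exactly half the voters is included. With four or more candidates, Kemeny's rule is the only such rule. Thus the Condorcet axiom in the theorem of Young and Levenglick can be derived from the power of mutual majorities. With three candidates there is exactly one more rule. If nearly unanimous comparisons are respected, then the tie clause can be dropped and consistency can be weakened to a form that instant-runoff voting satisfies, and still only Kemeny rankings can be selected. Neutrality is essential: without it, an easily computed rule meets the other axioms of our first result.
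\end{abstract}

\maketitle

\section{Introduction}\label{Introduction}

How much should a majority be able to decide? Condorcet's answer was that it should decide each pairwise contest, as far as cycles allow. Supporters of instant-runoff voting give a more modest answer. A majority should prevail when it is \textbf{mutual}, that is, when its members all prefer the same set of candidates to everyone else.

In this paper we show that for neutral and consistent rules that rank the candidates, and under mild side conditions, the modest answer implies Condorcet's.

As an illustration, suppose that a department ranks four applicants without knowing how many offers it will be able to make. The preferences are given in Table~\ref{example}.

\begin{table}[ht!]
\caption{Preference profile}\label{example}
\begin{tabular}{|c|c|c|c|}
\hline
share of voters & 30\% & 25\% & 45\% \\
\hline
1st & $a$ & $b$ & $c$ \\
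2nd & $b$ & $a$ & $d$ \\
3rd & $c$ & $c$ & $a$ \\
4th & $d$ & $d$ & $b$ \\
\hline
\end{tabular}
\end{table}

A mutual majority of 55\% wants the first two offers to go to $a$ and $b$. The Borda rule gives the ranking $cabd$. Instant-runoff voting, read in reverse order of elimination, gives $acbd$, so the majority controls the first offer but not the second. Kemeny's rule, which minimizes the number of pairwise disagreements with the voters, gives $abcd$.

We say that a ranking rule satisfies the \textbf{mutual majority criterion} if a majority that shares its $k$ best candidates always places them in the first $k$ positions. Equivalently, a majority that shares its $l$ worst candidates places them last. The criterion leaves the order within each part free, and it says nothing when there is no mutual majority. In particular, it says nothing about any profile close to the uniform one.

\citet{KN} measure the majority power of a single-winner rule by the quota that a mutual majority needs in order to prevail. They point out that this measure does not separate the many rules with quota one half, and they ask for criteria that do and for an extension to several winners. They also discuss a conflict with \textbf{consistency}, which requires two electorates that agree on an outcome to keep it when they merge. Anonymous, neutral and consistent single-winner rules are generalized scoring rules \citep{Smith73,Young75}, and none of these gives every mutual majority its way. For rankings, we show that the conflict gives way to a characterization. All our rules are anonymous, and the results are as follows.

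With at least four candidates, Kemeny's rule is the only neutral and consistent rule that satisfies the mutual majority criterion and a tie clause for groups of exactly half the voters (Theorem~\ref{main}). The tie clause is automatic for continuous rules. With three candidates there is exactly one other rule, and it can deny first place to a Condorcet winner (Theorem~\ref{three}).

One may suspect that this rests on the treatment of ties, as the full consistency axiom is demanding there. Theorem~\ref{weak} removes the tie clause and uses only a weak consistency that instant-runoff voting also satisfies. In exchange it assumes that nearly unanimous comparisons are respected. A neutral rule with these properties that satisfies the mutual majority criterion selects only Kemeny rankings. The conclusion holds approximately for quotas close to one half (Theorem~\ref{quota}). Finally, Theorem~\ref{lehmer} shows that Theorem~\ref{main} fails without neutrality.

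The closest earlier result is that of \citet{YL}, who characterize Kemeny's rule by neutrality, consistency and a Condorcet axiom. That axiom ties the outcome to pairwise majorities at every profile, and it implies both our criterion and the tie clause. Later characterizations use conditions on pairwise comparisons or on the removal of candidates \citep{Young88,CPS,NP,Lederer24}. Theorem~\ref{main} uses neither, so the reliance on pairwise comparisons becomes a conclusion. On the side of minorities, \citet{LPW} replace the Condorcet axiom by proportionality and continuity and obtain the Squared Kemeny rule. \citet{Lederer26} characterizes the instant-runoff ranking by axioms that include a weakened consistency and minority protection.

Section~\ref{Model} gives the definitions, section~\ref{Results} states the results, and section~\ref{Conclusions} discusses them. All proofs are in the Appendix.

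\section{Model}\label{Model}

\subsection{Voting Problem}

There is a set $A$ of $m\geq3$ candidates, and $L$ is the set of their strict rankings. We write rankings as words, best candidate first. A \textbf{prefix} of a ranking is the \emph{set} of its first $k$ candidates, for some $k$.

A \textbf{profile} is a formal sum $P=\sum_{\sigma\in L}P_\sigma\sigma$, where $P_\sigma$ is the number of voters with ranking $\sigma$. The number of voters $|P|\geq 1$ is arbitrary. We put $U=\sum_{\sigma\in L}\sigma$. The \textbf{margin} $n_{ab}(P)$ is the number of voters who prefer $a$ to $b$ minus the number who prefer $b$ to $a$.

A \textbf{ranking rule} $F$ selects a nonempty set $F(P)\subseteq L$ at each profile. Anonymity is thus built in. The rule is \textbf{neutral} if renaming the candidates in $P$ renames them in $F(P)$. It is \textbf{continuous} if, for all $P$ and $Q$, we have $F(NP+Q)\subseteq F(P)$ for all large $N$.

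\textbf{Consistency}. If $F(P)\cap F(Q)\neq\emptyset$, then $F(P+Q)=F(P)\cap F(Q)$.

\textbf{Weak consistency}. If $F(P)=\{\tau\}$ and $\tau\in F(Q)$, then $F(P+Q)=\{\tau\}$.

\textbf{$q$-mutual majority criterion}, for $1/2\le q<1$. If more than $q|P|$ voters have the prefix $B$, then every ranking in $F(P)$ has the prefix $B$. The \textbf{mutual majority criterion} is the case $q=1/2$.\footnote{For a single winner see \citet{Woodall97} and \citet{KN}. Our criterion says that, for each $k$, the first $k$ candidates satisfy the fixed-majority criterion for committees \citep[see][]{FSST}.}

\textbf{Tie clause}. For each group of exactly half the voters, some ranking in $F(P)$ has all the prefixes that are common to the members of the group.

\textbf{$p$-unanimity}, for $p<1$. If more than $p|P|$ voters prefer $a$ to $b$, then every ranking in $F(P)$ puts $a$ above $b$. A rule satisfies \textbf{near-unanimity} if this holds for some $p<1$.

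A continuous rule that satisfies the mutual majority criterion also satisfies the tie clause: add one member of the group to $NP$.

For comparison, we state the Condorcet axiom in its adjacent-pair form.

\textbf{Condorcet axiom}. If $\tau\in F(P)$ has $b$ immediately above $a$, then $n_{ba}(P)\geq0$. If moreover $n_{ba}(P)=0$, then swapping $a$ and $b$ in $\tau$ gives another member of $F(P)$.

This axiom implies the mutual majority criterion, since a ranking without the prefix $B$ has an outsider immediately above a member of $B$. It also implies the tie clause. Indeed, we may swap such pairs one at a time, and each swap moves the selected ranking closer to the members of the group.

\subsection{Ranking Rules}

The swap distance $d(\sigma,\tau)$ is the number of pairs that $\sigma$ and $\tau$ order differently. We write $d(P,\tau)=\sum_\sigma P_\sigma d(\sigma,\tau)$, and likewise for other distances.

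\textbf{Kemeny's rule} \citep{Kemeny59} selects the rankings $\tau$ that minimize $d(P,\tau)$.

The \textbf{Cayley rule} minimizes $d_C(P,\tau)$ instead. Here $d_C(\sigma,\tau)$ is the least number of exchanges of two candidates, adjacent or not, that turn $\sigma$ into $\tau$.

The \textbf{Lehmer rule} is the median method of \citet{LMM}, with all ties kept. Number the candidates $a_1,\dots,a_m$, and let $\ell_j(\sigma)$ be the number of $i<j$ such that $\sigma$ puts $a_i$ above $a_j$. Each vector with $\ell_j\in\{0,\dots,j-1\}$ comes from exactly one ranking. The rule selects $\tau$ if each $\ell_j(\tau)$ is a median of the voters' values of $\ell_j$. Equivalently, it minimizes the total of the distances $\sum_j|\ell_j(\sigma)-\ell_j(\tau)|$.

These three rules minimize a sum of individual costs, so they are consistent and continuous.

\textbf{Instant-runoff voting} and \textbf{Baldwin's rule} fill the ranking from the bottom. They repeatedly eliminate a candidate with the lowest plurality score and the lowest Borda score, respectively. If all ways of breaking ties are kept, both are neutral and weakly consistent.

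\section{Results}\label{Results}

\subsection{Consistent Rules}

\citet{YL} proved that a ranking rule is neutral, consistent and satisfies the Condorcet axiom if and only if it is Kemeny's rule. Our first result obtains the same conclusion from mutual majorities.

\begin{theorem}\label{main}
For each $m\geq4$, a ranking rule is neutral, consistent and satisfies the mutual majority criterion and the tie clause if and only if it is Kemeny's rule.
\end{theorem}

In particular, for $m\geq4$ Kemeny's rule is the only neutral, consistent and continuous rule that satisfies the mutual majority criterion. We do not assume that the rule minimizes a sum of costs. The bound on $m$ is needed.

\begin{theorem}\label{three}
For $m=3$, exactly two rules satisfy the axioms of Theorem~\ref{main}: Kemeny's rule and the Cayley rule.
\end{theorem}

The two rules differ at the profile
\begin{equation}\label{five}
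2\,abc+2\,cba+bac.
\end{equation}
Candidate $b$ wins both pairwise contests and Kemeny's rule selects $bac$, while the Cayley rule selects $abc$.

\subsection{Weakly Consistent Rules}

The next result assumes neither the tie clause nor continuity, and it applies to a class that contains elimination procedures such as Baldwin's rule.

\begin{theorem}\label{weak}
For each $m\geq3$, a neutral and weakly consistent ranking rule that satisfies near-unanimity and the mutual majority criterion selects only Kemeny rankings.
\end{theorem}

Kemeny's rule satisfies all four assumptions; for near-unanimity see the proof of Theorem~\ref{quota}. Finding a Kemeny ranking is NP-hard \citep{BTT}. Hence, unless P${}={}$NP, no rule that satisfies them for every $m$ can produce a selected ranking in polynomial time.

\subsection{Other Quotas and Tradeoffs}

The characterization is exact only at the quota one half, but it is stable there.

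\begin{theorem}\label{quota}
Let $m\geq3$.\\
1) For each $p<1$ and $\eps>0$ there is $q>1/2$ with the following property. If a neutral and weakly consistent rule satisfies $p$-unanimity and the $q$-mutual majority criterion, then $d(P,\tau)\leq\min_\rho d(P,\rho)+\eps|P|$ whenever $\tau\in F(P)$.\\
2) For each $q\in(1/2,1)$, some neutral, consistent and continuous rule satisfies $(1-\frac1{2m})$-unanimity and the $q$-mutual majority criterion, and at some profile selects no Kemeny ranking.
\end{theorem}

Neutrality does more than give equal weights to the pairs of candidates. Without it, a rule need not follow pairwise majorities.

\begin{theorem}\label{lehmer}
For each $m\geq3$, the Lehmer rule is consistent and continuous and satisfies the mutual majority criterion and the tie clause. It is not neutral, and it can deny first place to a candidate who wins all pairwise contests.
\end{theorem}

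\section{Concluding Remarks}\label{Conclusions}

Many ranking rules give full power to mutual majorities. Under the side conditions of Theorem~\ref{main} or Theorem~\ref{weak}, neutrality and consistency leave only Kemeny's.

\medskip
\textbf{Minority protection.} A designer might hope to honor every mutual majority, and to favor compromise only when the majorities are shifting coalitions. Theorem~\ref{weak} rules this out for neutral and weakly consistent rules that satisfy near-unanimity. If such a rule selects a ranking other than a Kemeny ranking in a single election, then it overrules a mutual majority in some election.

\medskip
\textbf{Tradeoffs.} It matters that the criterion covers all of the first $k$ positions. Baldwin's rule satisfies the other assumptions of Theorem~\ref{weak}, and its \emph{winner} always belongs to the set preferred by a mutual majority \citep[see][]{KN}. Yet it selects $acbd$ in Table~\ref{example}. Also, a Lehmer ranking is easy to compute, so in Theorem~\ref{main} the computational hardness disappears with neutrality.

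\medskip
\textbf{Open questions.} We do not know whether near-unanimity can be dropped from Theorem~\ref{weak} when $m\geq4$. For $m=3$ the Cayley rule shows that it cannot. The first part of Theorem~\ref{quota} is proved by compactness and gives no rate; in particular, we do not know how $q$ must depend on $m$.

\bigskip
\noindent{\bf Appendix}\nopagebreak
\medskip

A \emph{face} is the set of all rankings that have some given nested sets as prefixes. We write a face as a word whose freely ordered blocks are in braces, and we omit leading and trailing candidates whose positions are fixed. An \emph{edge} is a face $\{ab\}$. A \emph{square} is a face $\{ab\}M\{cd\}$, where $M$ is a possibly empty word. A \emph{hexagon} is a face $\{abc\}$. Opposite edges of a square or a hexagon, such as $\{ab\}c$ and $c\{ab\}$, swap the same pair.

\proofof{main}

Kemeny's rule is neutral and consistent and satisfies the Condorcet axiom, so it satisfies our axioms. Conversely, let $F$ satisfy them. By the theorem of Young and Levenglick, it suffices to derive the Condorcet axiom.

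\step{Step 1: gates.} Put $I(\sigma,\rho)=F(\sigma+\rho)$. The mutual majority criterion gives $F(\sigma)=\{\sigma\}$, and the tie clause gives $\sigma,\rho\in I(\sigma,\rho)$. We claim that
\begin{equation}\label{between}
\tau\in I(\sigma,\rho),\ \eta\in I(\sigma,\tau)\quad\Longrightarrow\quad \tau\in I(\eta,\rho),\ \eta\in I(\sigma,\rho).
\end{equation}
Consider the profile $(\sigma+\rho)+(\tau+\eta)=(\sigma+\tau)+(\eta+\rho)$. Both parts on the left select $\tau$, and both parts on the right select $\eta$. By consistency the whole profile selects $\tau$ and $\eta$, and then so does each of the four parts.

Fix a ranking $\sigma$ and a face $G$. Each summand of $\sum_{\rho\in G}(\sigma+\rho)$ selects $\sigma$, so this profile selects $\bigcap_{\rho\in G}I(\sigma,\rho)$. By the tie clause there is $g\in G$ such that
\[
g\in I(\sigma,\rho)\quad\text{for each }\rho\in G.
\]
If $g'$ is another such ranking, then $F(\sigma+g+g')$ equals both $\{g\}$ and $\{g'\}$. Thus $g$ is unique. We call it the \emph{gate} of $\sigma$ in $G$, after the metric notion of \citet{DS}. When $G$ is an edge, we say that $\sigma$ \emph{favors} the end $g$. In this way $\sigma$ assigns to each edge an order of the swapped pair. We use two facts.

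\begin{itemize}
\item[(G1)] If $\sigma$ shares a prefix with some member of $G$, then its gate in $G$ has this prefix.
\item[(G2)] On each edge inside $G$, the ranking $\sigma$ and its gate in $G$ favor the same end.
\end{itemize}
The first is the mutual majority criterion for two voters. The second is (\ref{between}) with $\eta=g$.

\step{Step 2: squares and hexagons.} By (G1) and (G2), opposite edges of a square get the same order.

Take a hexagon in which the gate is $abc$. By (G1), the four edges that do not touch $cba$ get their orders from $abc$. The other two edges join $cba$ to $cab$ and to $bca$. Suppose that $abc$ favors $cba$ on exactly one of them. Then $cba\in I(abc,\rho)$ and $\eta\in I(abc,cba)$, where $\{\rho,\eta\}=\{cab,bca\}$. By (\ref{between}) we get $\eta\in I(abc,\rho)$, so $F(abc+bca+cab)=\{\eta\}$. This contradicts neutrality. Two cases remain.

\begin{itemize}
\item The hexagon is \emph{regular}: all six edges get their orders from the gate.
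\item The hexagon is \emph{twisted}: $cba$ is favored on both its edges. Then opposite edges get different orders exactly when their pair contains $b$, the middle candidate of the gate. Only the gate and its reverse are favored on both their edges.
\end{itemize}
By (G2) and neutrality, the case depends only on the three positions that the block occupies.

\step{Step 3: for $m\geq4$ no hexagon is twisted.} Suppose that one is. Reading all rankings backwards preserves the axioms, so we may assume that there is a position just above the twisted block. Fix the candidates outside these four positions and let $\sigma=1234$. The hexagons $1\{234\}$, $3\{124\}$ and $4\{123\}$ are twisted. We follow the order that $\sigma$ assigns to the pair $\{1,2\}$ around four edges.

(a) \emph{The edges $3\{12\}4$ and $34\{12\}$ get different orders.} By (G1), the gate in $3\{124\}$ ends with $4$, so its middle candidate is $1$ or $2$.

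(b) \emph{The edges $34\{12\}$ and $43\{12\}$ get the same order.} They are opposite in a square.

(c) \emph{The edges $43\{12\}$ and $4\{12\}3$ get the same order.} Since $1\{234\}$ is twisted, $\sigma$ favors $1432$ over both $1423$ and $1342$. The square $\{14\}\{23\}$ then shows that $\sigma$ favors $4132$ over $4123$. The gate in $\{134\}2$ starts with $1$ by (G1), so it is $1432$ by (G2). This gate shares the prefix $\{1,4\}$ with $4132$, so $\sigma$ favors $4132$ over $4312$. Thus $4132$ is favored on both its edges in $4\{123\}$, and the middle candidate of the gate there is $3$.

(d) \emph{The edges $4\{12\}3$ and $3\{12\}4$ get the same order.} By (G1), the gates in $\{124\}3$ and $\{123\}4$ are $1243$ and $1234$. Exchanging the names $3$ and $4$ maps one gate to the other and one edge to the other. Now apply (G2) and neutrality.

These four statements are contradictory.

\step{Step 4: each edge gets its order from $\sigma$.} All hexagons are regular, so opposite edges always get the same order. Treat the block $\{ab\}$ as one letter. Swapping two adjacent letters takes an edge to the opposite edge of a square or a hexagon. Hence all edges that swap $a$ and $b$ get the same order, and these orders form a tournament on $A$. It is transitive, because any three candidates form the block of a regular hexagon. It agrees with $\sigma$ on consecutive candidates, so it is $\sigma$.

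\step{Step 5: the Condorcet axiom.} Let $\tau\in F(P)$ have $b$ immediately above $a$, and let $\tau'$ result from swapping them. Suppose that $r$ voters prefer $a$ to $b$, that $s$ voters prefer $b$ to $a$, and that $r\geq s$. In the profile $Q=P+r\tau+s\tau'$, pair each of the $r$ voters with a copy of $\tau$, and each of the $s$ voters with a copy of $\tau'$. Every pair selects $\tau'$, by Step 4 or by the tie clause. Hence $\tau'\in F(Q)$.

We also have $Q=P+s(\tau+\tau')+(r-s)\tau$, and each nonempty part here selects $\tau$. By consistency each of them selects $\tau'$. Therefore $r=s$ and $\tau'\in F(P)$. \qed

\proofof{three}

Only Step 3 above used $m\geq4$. So if the hexagon $L$ is regular, then $F$ is Kemeny's rule. Suppose that it is twisted. For $\eta\in L$, let $R_\eta$ be the sum of the two other cyclic rotations of $\eta$.

Consider $R_{bca}=abc+cab$. It selects $abc$ and $cab$. It selects $acb$ and $cba$, which $abc$ favors over $cab$. It selects $bac$, which $cab$ favors over $abc$. It does not select $bca$, since otherwise $F(abc+bca+cab)=\{bca\}$. By neutrality, $F(R_\eta)=L\setminus\{\eta\}$ for each $\eta$, and $F(U)=L$.

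The distance $d_C$ between distinct rankings is $2$ for rotations and $1$ otherwise. It follows that $\sum_\eta d_C(\sigma,\eta)R_\eta=2\sigma+2U$. Also $\sum_\eta R_\eta=2U$. With $t=\min_\eta d_C(P,\eta)$ we obtain
\[
2P+2|P|U=2tU+\sum_\eta\big(d_C(P,\eta)-t\big)R_\eta .
\]
By consistency, the left side selects $F(P)$ and the right side selects the minimizers of $d_C(P,\cdot)$. So $F$ is the Cayley rule.

Conversely, the Cayley rule is neutral, consistent and continuous. The rankings with a given nonempty proper prefix form an edge. Its ends have opposite parity, so their distances from any $\tau$ differ by exactly one. Let $\tau$ lie outside the edge, and replace it by the nearer end $g$. Each voter in the edge gains $d_C(\tau,g)$, and no other voter loses more than that. This proves the mutual majority criterion, and the tie clause follows by continuity. \qed

\proofof{weak}

Passing to convex cones and separating them is the method of \citet{Young75} and \citet{YL}. Our main task is to show that the hyperplane between two adjacent rankings is a pairwise margin (Steps 3--6). Throughout, $\eps>0$ is sufficiently small.

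\step{Step 1: cones.} Let $K_\tau\subseteq\mathbb R_+^L$ be the closed convex cone generated by the profiles with $F(P)=\{\tau\}$. These profiles are closed under addition. If $\tau\in F(Q)$, then $F(\tau+NQ)=\{\tau\}$ for all $N$, so $Q\in K_\tau$. Hence the cones cover $\mathbb R_+^L$. A rational interior point of $K_\tau$ has a multiple that is a sum of generating profiles, so the interiors are disjoint. Renaming the candidates permutes the cones. Finally, weak linear inequalities pass to the closure, so each nonzero $P\in K_\tau$ satisfies the following.

\begin{itemize}
\item[(M)] A prefix held by more than half of the weight of $P$ is a prefix of $\tau$.
\item[(P)] If every ranking with positive weight in $P$ puts $a$ above $b$, then so does $\tau$.
\end{itemize}
Using only these properties of the cones, we prove that $P\in K_\tau$ implies that $\tau$ minimizes $d(P,\cdot)$.

\step{Step 2: separators.} By (M), the cone $K_\tau$ has nonempty interior and contains $\tau+\sigma$ for each $\sigma$. For $\rho\neq\tau$, take a nonzero linear function $\nu_{\tau,\rho}$ that is nonnegative on $K_\tau$ and nonpositive on $K_\rho$. Then $-\nu_{\tau,\rho}(\tau)\leq\nu_{\tau,\rho}(\sigma)\leq-\nu_{\tau,\rho}(\rho)$ for each $\sigma$. After scaling,
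\begin{equation}\label{norm}
\nu_{\tau,\rho}(\tau)=1,\qquad \nu_{\tau,\rho}(\rho)=-1,\qquad |\nu_{\tau,\rho}(\sigma)|\leq1 .
\end{equation}
We choose these \emph{separators} with $\nu_{\rho,\tau}=-\nu_{\tau,\rho}$. By averaging over renamings we make the family invariant under renaming.

Say that $\tau$ \emph{wins} at $P\in\mathbb R^L$ if $\nu_{\tau,\rho}(P)\geq0$ for all $\rho\ne\tau$. For $P\geq0$ this is equivalent to $P\in K_\tau$, because then $P+\eps\tau$ lies in no other cone. The profile $U$ lies in all cones, so all separators vanish on it. Hence every vector has a winner, even if some of its coordinates are negative. A winner at a point close enough to $Z$ also wins at $Z$.

Consider an edge with ends $\tau,\tau'$, where $\tau$ has $a$ above $b$ and $\tau'$ has $b$ above $a$. Call it \emph{exact on $\sigma$} if $\nu_{\tau,\tau'}(\sigma)=n_{ab}(\sigma)$. We need three facts.

\begin{itemize}
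\item[(S1)] If $\sigma$ shares with $\tau$ the prefix that $\tau'$ lacks, then the edge is exact on $\sigma$.
\item[(S2)] If $\sigma$ puts $a$ above $b$, then $\nu_{\tau,\tau'}(\sigma)>-1$.
\item[(S3)] Suppose that no ranking other than $\alpha,\beta,\gamma$ wins at $Z$, and that $\nu_{\alpha,\beta}$ and $\nu_{\beta,\gamma}$ are linearly independent and vanish at $Z$. Then $\nu_{\alpha,\gamma}$ is a linear combination of them.
\end{itemize}

For (S1), note that $\tau$ wins at $\sigma+\tau'+\eps\tau$ by (M), and use (\ref{norm}). For (S2), only $\tau$ or $\tau'$ can win at $\sigma+\tau+\eps\tau'$ by (M), while $\tau'$ does not win at $\sigma+\tau$ by (P). So $\nu_{\tau,\tau'}(\sigma)+1-\eps\geq0$.

For (S3), take any $X$ on which both functions are positive. Then $\alpha$ wins at $Z+\eps X$ and $\gamma$ wins at $Z-\eps X$. Thus $\nu_{\alpha,\gamma}(Z)=0$ and $\nu_{\alpha,\gamma}(X)\geq0$. We may add to $X$ any vector from the common kernel of the two functions, so $\nu_{\alpha,\gamma}$ vanishes on that kernel.

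\step{Step 3: hexagons.} Call a square or a hexagon \emph{closed} if the separators of its edges sum to zero around it. We show that each hexagon is closed and that its edges are exact on its members.

Let $\lambda=\nu_{abc,cab}$. By (P), only $abc$, $acb$ and $cab$ can win at $Z=abc+cab$. By (M), the winner at $Z+\eps\,bac-(\eps-\eps^2)\,abc$ is therefore $abc$. This gives $\lambda(bac)=1$. Likewise $cab$ wins at $Z+\eps\,cba-(\eps-\eps^2)\,cab$, so $\lambda(cba)=-1$.

Put $C=abc+bca+cab$ and $C'=acb+bac+cba$. By symmetry, all six members win at $C+C'$, and the three rotations of $abc$ all win at $C$ or all win at $C'$. Hence $\lambda(C)=\lambda(C')=0$, that is, $\lambda(bca)=\lambda(acb)=0$.

By (S1), the values of $\nu_{abc,acb}$ and $\nu_{acb,cab}$ on $(abc,acb,cab)$ are $(1,-1,-1)$ and $(1,1,-1)$. So (S3) at $Z$ gives
\begin{equation}\label{two}
2\nu_{abc,cab}=\nu_{abc,acb}+\nu_{acb,cab}.
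\end{equation}
Evaluating at $bac$ and $cba$ and using (\ref{norm}), we find $\nu_{acb,cab}(bac)=1$ and $\nu_{abc,acb}(cba)=-1$. Up to renaming, these are the only cases of exactness within the hexagon that (S1) does not cover.

It follows that only the rotations of $abc$ can win at $C$. By (S3) and the values on these rotations, $\nu_{abc,cab}+\nu_{cab,bca}+\nu_{bca,abc}=0$. By (\ref{two}), the hexagon is closed.

\step{Step 4: moves.} A \emph{move} takes one candidate to another position. Let it pass, one position at a time, through $\tau_0,\dots,\tau_k$, and put $S_j=\sum_{i=1}^j\nu_{\tau_{i-1},\tau_i}$. We claim that
\begin{equation}\label{move}
k\,\nu_{\tau_0,\tau_k}=S_k .
\end{equation}
The case $k=2$ is (\ref{two}). Let $k\geq3$ and use induction. By (S1), the edges of the move are exact on every $\tau_i$. Hence $S_1,\dots,S_k$ are linearly independent and vanish at $Z=\tau_0+\tau_k$. By (P), only the $\tau_i$ can win at $Z$.

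Fix $j\in\{1,2\}$, and perturb $Z$ so that $S_j=S_k=0$ and all other $S_i$ are positive. By induction, only $\tau_0,\tau_j,\tau_k$ can win there, and (S3) shows that $\nu_{\tau_0,\tau_k}$ is a combination of $S_j$ and $S_k$. As this holds for both values of $j$, it is a multiple of $S_k$. Evaluating at $\tau_0$ gives (\ref{move}).

\step{Step 5: each square $\{ab\}M\{cd\}$ is closed.} Let $r$ be the length of $bM$. For $0\leq i\leq r$, obtain $\alpha_i$ from $bMcd$, and $\beta_i$ from $bMdc$, by inserting $a$ after the first $i$ letters. Let $\omega=bMdac$. The square consists of $\alpha_0,\alpha_1,\beta_0,\beta_1$.

By (P), only the $\alpha_i$, the $\beta_i$ and $\omega$ can win at $Z=\alpha_0+\omega$. By (S1), all edges among these rankings are exact on each of them. So on their linear span, by (\ref{move}), a winner cannot lower $d(P,\cdot)$ by a move to another of them. On this span, the margins $n_{cd}$ and $n_{ax}$, for $x$ in $bMd$, are linearly independent and vanish at $Z$. We can therefore perturb $Z$ within the span so that, up to a common constant, $d(P,\cdot)$ equals $h_j$ at $\alpha_j$, $h_j+t$ at $\beta_j$, and $0$ at $\omega$, for any small $h_0,\dots,h_r,t$.

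Fix $i<r$. If $h_i=t=0$ and the other $h_j$ are positive, then (S3) applies to $\alpha_i,\beta_i,\omega$. If $h_i=h_r=0$ while $t$ and the other $h_j$ are positive, then (S3) applies to $\alpha_i,\alpha_r,\omega$. Consecutive rankings in both triples differ by a move. Using (\ref{move}), we get two expressions for $\nu_{\alpha_i,\omega}$ through the edge separators of the paths
\[
\alpha_i,\beta_i,\dots,\beta_r,\omega\qquad\text{and}\qquad\alpha_i,\dots,\alpha_r,\beta_r,\omega .
\]
On the span these expressions read
\[
\kappa_1n_{cd}+\kappa_2(n+n_{ad})=\kappa_3n+\kappa_4(n_{cd}+n_{ad}),
\]
where $n$ is the sum of $n_{ax}$ over the last $r-i$ letters $x$ of $bM$. So the four coefficients are equal, and they are nonzero. Hence the two paths have the same sum of separators on all of $\mathbb R^L$. This is trivially true for $i=r$ as well. Subtracting the identities for $i=0$ and $i=1$ shows that the square is closed.

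\step{Step 6: every edge is exact on every ranking.} Suppose not. Choose a ranking $\sigma$ and an edge that is not exact on $\sigma$ so that the distance $D=d(\sigma,\rho)$ to its farther end $\rho$ is minimal. Let $J$ be the set of rankings that agree with $\sigma$ and $\rho$ on all pairs on which these two agree. Shortest paths of adjacent swaps between members of $J$ stay in $J$.

For $\eta\in J$, at most one member of $J$ is at distance $D$ from $\eta$; we call it $\eta^*$ when it exists. By minimality, the edges in $J$ that do not touch $\eta^*$ are exact on $\eta$. Any two edges in $J$ at $\eta^*$ lead towards $\eta$, so they lie in a square or a hexagon contained in $J$. Since it is closed, the two edges have the same error. Thus $\nu_{\tau,\eta^*}(\eta)=1-\psi(\eta)$ for all neighbors $\tau\in J$ of $\eta^*$. Here $0\leq\psi(\eta)<2$ by (\ref{norm}) and (S2), and $\psi(\sigma)>0$.

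Define the \emph{cost} $\delta(\eta,\tau)$ as $d(\eta,\tau)$, reduced by $\psi(\eta)$ if $\tau=\eta^*$. Extend it linearly in $\eta$ to the span of $J$. On this span $\nu_{\tau,\tau'}(P)=\delta(P,\tau')-\delta(P,\tau)$ for every edge in $J$. By (\ref{move}), a winner in $J$ cannot lower its cost by a move within $J$.

At $Z=\sigma+\rho$ all winners lie in $J$, by (P). The cost there is less than $D$ at $\rho$, at most $D$ at $\sigma$, and equal to $D$ elsewhere in $J$. Let $\Gamma$ be the set of members of $J$ obtained from $\rho$ by one move. We have $\sigma\notin\Gamma$ by (S1), so no member of $\Gamma$ wins at $Z$.

\smallskip
\emph{Claim.} Let $\{\alpha,\beta\}=\{\sigma,\rho\}$. If $\gamma\in\Gamma$ shares with $\alpha$ a prefix $B$ that $\beta$ lacks, then $\nu_{\alpha,\beta}(\gamma)=1$.

\smallskip
Consider $P=Z-\eps\alpha+(\eps+\eps^2)\gamma$. Here $\gamma$ does not win. By (M), neither does $\beta$. Nor does $\gamma^*$: it reverses every pair that $\beta$ reverses across the boundary of $B$, so it lacks $B$. From any remaining $\tau\in J$ other than $\alpha$, take one step towards $\gamma$. This does not raise $\delta(Z,\cdot)$, lowers $\delta(\gamma,\cdot)$ by one, and changes $\delta(\alpha,\cdot)$ by at most one. So it lowers the cost at $P$. Therefore $\alpha$ wins at $P$, and $-\eps+(\eps+\eps^2)\nu_{\alpha,\beta}(\gamma)\geq0$. The Claim follows from (\ref{norm}).

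The common prefixes of $\sigma$ and $\rho$ cut the candidates into blocks. Take a block with at least two candidates, and let $a$ and $z$ be its first and last candidates in $\sigma$. In $\rho$, move $z$ to the end of this block. The result lies in $\Gamma$ and shares with $\sigma$ a prefix that $\rho$ lacks. By the Claim, it cannot also share with $\rho$ a prefix that $\sigma$ lacks. Hence all other blocks are singletons, and $z$ comes first in the block in $\rho$. Symmetrically, $a$ comes last. Thus
\[
\sigma=aMz,\qquad\rho=zM'a,
\]
where $M'$ is a reordering of $M$. By Step 3, the word $M$ has at least two letters.

The rankings $\gamma_1=zaM'$, $\gamma_2=M'za$ and $\gamma_3=azM'$ lie in $\Gamma$. By the Claim, $\nu_{\rho,\sigma}$ takes the values $1,1,-1$ on them. Put
\[
Y=2\sigma+\gamma_1+\gamma_2,\qquad P=Y+\eps(\sigma+\gamma_1-\gamma_3).
\]
Then $\nu_{\rho,\sigma}(P)=\eps$, so $\sigma$ does not win at $P$. We show that no other ranking does.

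A winner $\tau$ at $P$ wins at $Y$, so it lies in $J$. The margins of $Y$ satisfy $n_{az}=0$ and $n_{ax}=n_{xz}=2$ for $x$ in $M$. The difference $d(Y,\cdot)-\delta(Y,\cdot)$ is nonnegative, less than $4$ at $\rho$, and less than $2$ elsewhere. Suppose that $\tau$ has $j\geq1$ letters of $M$ above $a$. Moving $a$ to the front of the block lowers $d(Y,\cdot)$ by $2j$, and $j\geq2$ if $\tau=\rho$. So this move lowers the cost, which is impossible. Likewise, $\tau$ has no letter of $M$ below $z$.

Hence $\tau=aM''z$. On rankings of this form the cost at $P$ equals $d(P,\cdot)$, because none of $\sigma,\gamma_1,\gamma_2,\gamma_3$ has the form $z\cdots a$. If $\tau\neq\sigma$, a step towards $\sigma$ lowers this cost by $\eps$. So $P$ has no winner, a contradiction.

\step{Step 7: the remaining separators.} By Step 6 and (\ref{move}), a winner at any $P$ cannot lower $d(P,\cdot)$ by a move. If no margin of $P$ opposes $\tau$, then only $\tau$ can win at $P+\eps\tau$, so $\tau$ wins at $P$. In particular, all rankings win when all margins vanish, so each separator is a linear combination of margins. Applying the same remark to vectors with a single nonzero margin gives
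\[
\nu_{\tau,\rho}=\sum_{ab\in E}w_{ab}\,n_{ab},\qquad w_{ab}\geq0 .
\]
Here $E$ is the set of \emph{disputed} pairs, on which $\tau$ and $\rho$ differ, each written in the order of $\tau$.

Next, let $P$ have $n_{ab}=n_{bc}=n_{ca}=1$ and zero margins on all other pairs, and let $\sigma$ put $a$ above $b$ above $c$. A winner $\eta\neq\sigma$ at $P+\eps\sigma$ must consist of two segments, each ordered as in $\sigma$, with the first ending in $c$ and the second starting with $a$. If $b$ is in the first segment, move $a$ just above $b$. Otherwise move $c$ just below $b$. Either move lowers the total distance. So there is no such $\eta$, and $\sigma$ wins at $P$.

Call two disputed pairs $\{x,y\}$ and $\{x,z\}$ \emph{linked} if $\{y,z\}$ is not disputed. Up to exchanging $y$ and $z$, one of $\tau,\rho$ then orders these candidates as $xyz$ and the other as $yzx$. Both win at the corresponding cyclic vector, so linked pairs have equal coefficients $w$.

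\step{Step 8: winners are Kemeny rankings.} Links are the forcing relation of \citet{Gallai}, and the splitting argument below is a standard one for that relation. Suppose that $\tau$ wins at $P$, and that $\rho$ is a ranking closest to $\tau$ with
\[
d(P,\rho)-d(P,\tau)=\sum_{ab\in E}n_{ab}(P)<0 .
\]
If links connect $E$, then $\nu_{\tau,\rho}(P)<0$, which is impossible. Otherwise, let $E_1$ be the component of a disputed pair that is adjacent in $\tau$, and let $E_2=E\setminus E_1$. We show that reversing only $E_1$, or only $E_2$, in $\tau$ gives a ranking. The sum over one of the two parts is negative, so this contradicts the choice of $\rho$.

If a triple of candidates has at most two disputed pairs, they lie in the same part. So a cycle could arise only if $ab,bc$ lie in one part and $ac$ in the other. Note that a link keeps one entry of a pair in its place and replaces the other.

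\emph{Case 1}. $ab,bc\in E_2$ and $ac\in E_1$. Consider the pairs $xy\in E_1$ with $xb,by\in E_2$; the pair $ac$ is one. Let such a pair be linked to $xy'$. Then $\{b,y'\}$ is disputed, since otherwise $xb$ would be linked to $xy'$. It is linked to $by$, so $by'\in E_2$. A link to $x'y$ is symmetric. Hence all pairs of $E_1$ have this property. But $b$ cannot lie between two candidates that are adjacent in $\tau$.

\emph{Case 2}. $ab,bc\in E_1$ and $ac\in E_2$. Consider the pairs $xy\in E_1$ with $ax\in E_1$ and $ay\in E_2$; the pair $bc$ is one. If such a pair is linked to $xy'$, then $ay'$ is disputed by transitivity and is linked to $ay$. If it is linked to $x'y$, then $x'\neq a$, and $\{a,x'\}$ is disputed, since otherwise $ay$ would be linked to $x'y$; so $ax'$ is linked to $ax$. Hence all pairs of $E_1$ have this property. But $ab$ does not. \qed

\proofof{quota}

1) Suppose that the claim fails for some $p$ and $\eps$. Then there are counterexamples with quotas $q_j\to1/2$. For each of them form the cones as in Step 1 of the preceding proof, and intersect them with the unit simplex. Along a subsequence these compact convex sets converge in the Hausdorff metric, the offending ranking $\tau$ is constant, and the normalized offending profiles converge to some $P$.

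The limit sets are convex, cover the simplex, and are permuted by renaming. Their interiors are disjoint, because an interior point of a limit is interior to all late terms. Properties (M) and (P) hold in the limit, since $q_j\to1/2$ and $p$ is fixed. Steps 2--8 therefore show that $\tau$ minimizes $d(P,\cdot)$. But it exceeds the minimum by at least $\eps$.

2) Put $t=2q-1$. Let a voter with ranking $\sigma$ have cost $d(\sigma,\tau)+t$ for $\tau\neq\sigma$ and cost $0$ for $\tau=\sigma$. The rule that minimizes the total cost is neutral, consistent and continuous.

If $\tau$ lacks the prefix $B$, swap a member of $B$ with an outsider immediately above it. Each voter with the prefix $B$ gains at least $1$, and each other voter loses at most $1+t=2q$. Since $q\geq2q(1-q)$, the $q$-mutual majority criterion holds.

If $\tau$ has $b$ above $a$, exchange them. Each voter who prefers $a$ gains at least $1$, and each other voter loses at most $2m-3+t$. This gives $(1-\frac1{2m})$-unanimity. The same argument with $t=0$ applies to Kemeny's rule.

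Finally, take the profile $N(abc+cba)+bac$, with any other candidates last in a fixed order. Its only Kemeny ranking is $bac$, whose total cost is $3N+2Nt$. For large $N$ this exceeds the total cost $3N+1+(N+1)t$ of $abc$. \qed

\proofof{lehmer}

Consistency and continuity were noted in section~\ref{Model}. For a set $B$, put $b_j=|B\cap\{a_1,\dots,a_{j-1}\}|$. Build a ranking by inserting $a_1,a_2,\dots$ in turn. This shows that it has the prefix $B$ exactly when $\ell_j\leq b_j$ for all $a_j\in B$ and $\ell_j\geq b_j$ for all $a_j\notin B$. If more than half of the voters satisfy such an inequality, then so does every median. This proves the mutual majority criterion, and the tie clause follows by continuity.

In profile (\ref{five}), let $(a_1,a_2,a_3)=(a,c,b)$ and put any other candidates last in a fixed order. The rule selects only $abc$, although $b$ wins all pairwise contests. With $(a_1,a_2,a_3)=(a,b,c)$ it selects only $bac$, so it is not neutral. \qed

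\end{document}
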